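\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\qq}{\mathfrak{q}}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\Frac}{Frac}
\DeclareMathOperator{\rank}{rank}

\title{Width Cannot Replace Depth in\\ Simultaneous Neural Network Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

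\begin{abstract}
In the uniform norm, two hidden layers of fixed width approximate every continuous function to arbitrary accuracy if the activation function may be chosen. We prove that this collapse of depth fails at every level once derivatives must be approximated too. For every $L$ we give an explicit analytic network in two variables, with $L+1$ layers of one neuron each, that has the following property. For every width $N$ there is an order $n$ such that this network has positive $\W^{n,p}$ distance from all networks of depth $L$ and width $N$. The shallower networks may have unbounded weights and a different piecewise smooth activation function in each neuron. In particular, smooth Kolmogorov--Arnold superpositions of arbitrary finite width form a strict hierarchy in depth. The proof introduces an invariant in differential algebra that counts layers and cannot increase in a limit. We also give a quantitative separation in high dimension, for which the deeper network may use any of the usual smooth activation functions.
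\end{abstract}

\section{Introduction}

A neural network that is used to solve a partial differential equation has to approximate a function together with its derivatives. Hon and Yang \cite{HY} studied how the error of such simultaneous approximation depends on the width and the depth. For $f\in C^s([0,1]^d)$ and networks built from the ReLU function and its square, with width $O(N\log N)$ and depth $O(L\log L)$, they give the rate $(NL)^{-2(s-n)/d}$ in $\W^{n,p}$; see also \cite{YWYX}. Width and depth are interchangeable in this bound. They also propose extending the Sobolev analysis to more expressive activation functions, such as those of the three-layer networks in \cite{SYZ}.

In the uniform norm, such activation functions make depth unnecessary. Kolmogorov's theorem \cite{Kol} writes every continuous function on the cube as a network with two hidden layers and continuous activation functions. Maiorov and Pinkus \cite{MP} found one analytic activation function for which two hidden layers of fixed width give arbitrary accuracy, and $d+1$ neurons suffice with a discontinuous one \cite{CWW}. Recently, Li, Yang and Zhang \cite{LYZ} obtained arbitrary accuracy in any given Sobolev norm with a size that depends only on the order and the dimension.

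This raises the question whether depth has a value of its own in simultaneous approximation, or whether more width and better activation functions can always replace it. We show that they cannot replace even one layer.

Our lower bounds allow every neuron its own \emph{$n$-admissible} activation function (Definition \ref{def:adm}). This class contains all piecewise $C^n$ functions, including powers of ReLU, $\tanh$, sine, floor, splines, and the activation functions of \cite{SYZ,MP,CWW}. Weights are unrestricted and skip connections are allowed.

Call a real analytic $\sigma:\R\to\R$ \emph{differentially transcendental} if $\sigma,\sigma',\sigma'',\dots$ satisfy no nontrivial polynomial relation with real coefficients. By H\"older's theorem \cite{Hol}, $1/\Gamma$ is an example. So is $\tanh t+\varepsilon\,\Gamma(2+\tanh t)$ for every $\varepsilon\neq0$. Define
\begin{equation}\label{eq:target}
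f_0(x_1,x_2)=x_2,\qquad f_{\ell+1}(x_1,x_2)=\sigma\big(x_1+f_\ell(x_1,x_2)\big).
\end{equation}
Thus $f_\ell$ is a network of width one and depth $\ell$. Our main result is the following.

\begin{theorem}\label{thm:main}
For all $N,L\in\N^+$ there is $n=n(N,L)$ with the following property. For every differentially transcendental $\sigma$ there is $c>0$ such that
\[
\|f_{L+1}-\phi\|_{\W^{n,p}((0,1)^2)}\ge c
\]
for all $p\in[1,\infty]$ and all networks $\phi$ of width $N$ and depth $L$ with $n$-admissible activation functions.
\end{theorem}

So the width needed at depth $L$ to reach arbitrary accuracy tends to infinity with the Sobolev order, while width one is exact at depth $L+1$. By \cite{LYZ}, the order $n$ cannot be chosen independently of the architecture. The proof has two further consequences. The first is a depth hierarchy for the smooth form of Hilbert's thirteenth problem.

\begin{corollary}\label{cor:KA}
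On no open set is $f_{L+1}$ equal to a network of depth $L$ and finite width with $C^\infty$ activation functions.
\end{corollary}

A Kolmogorov--Arnold network with $L$ layers is a network of depth $L$ in our sense. Liu et al.\ \cite{KAN} suggested that some functions have smooth representations of this kind only at depths beyond two. Corollary \ref{cor:KA} proves this at every depth. The second consequence is that the separation is typical.

\begin{corollary}\label{cor:generic}
Let $d\ge2$. Fix a fully connected architecture on $\R^d$ with $L+1$ hidden layers, each of width at least two, and a differentially transcendental activation function. For Lebesgue almost every choice of weights and biases, the conclusion of Theorem \ref{thm:main} holds on $(0,1)^d$, for all $N$, with the resulting network in place of $f_{L+1}$.
\end{corollary}

Theorem \ref{thm:main} has two limitations. Its proof gives no explicit bound on $n(N,L)$, and it does not cover targets built from $\tanh$ itself. In high dimension we obtain a separation that has neither limitation, although the gap in width is then finite.

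\begin{theorem}\label{thm:high}
For all $L,K\in\N^+$ there is $n\le(34K)^{2^{L+1}}$ such that, for infinitely many $d$, an explicit multilinear polynomial $f$ of degree $n$ in $d$ variables has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\sigma$ is $C^\infty$ on some open interval and $\sigma^{(n)}\not\equiv0$ there. Then $f$ is a limit in $C^n([0,1]^d)$ of networks of width $n2^nd$ and depth $L+1$ with activation function $\sigma$.
\item Every network $\phi$ of width $d^K$ and depth $L$ with $n$-admissible activation functions satisfies
\[
|f-\phi|_{\W^{n,2}((0,1)^d)}\ge\sqrt{1-1/d}\;|f|_{\W^{n,2}((0,1)^d)}.
\]
\end{enumerate}
\end{theorem}

Depth separations in $L^p$ norms go back to Eldan and Shamir \cite{ES} and Telgarsky \cite{Tel}. Safran \cite{Saf} recently separated all adjacent depths of ReLU networks exponentially. Ren, Wang and Lee \cite{RWL} separated constant from logarithmic depth under bounds on the weights. Beyond one hidden layer, $L^p$ lower bounds must restrict the shallower network, because of \cite{MP}. For well-behaved targets they also meet barriers from circuit complexity \cite{VRPS}. Rolnick and Tegmark \cite{RT} used Taylor coefficients to prove lower bounds for one hidden layer, and Fefferman \cite{Fef} recovered the architecture of a generic $\tanh$ network from its output.

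The classical results on smooth superpositions, due to Hilbert, Ostrowski and Vitushkin, produce functions that are not finite superpositions at all; see \cite{Ost,Vit}. Beloshapka \cite{Bel} studies the differential equations of superpositions in which each sum has two terms, so that the depth bounds the size. When the width is arbitrary, the shallower network has more free functions than the deeper one, and counting them separates nothing. To our knowledge, Corollary \ref{cor:KA} is new, and Theorem \ref{thm:main} strengthens it by excluding degenerate limits as well.

Our proof of Theorem \ref{thm:main} uses Johnson's linearization of differential fields \cite{Joh}. The rank argument for Theorem \ref{thm:high} is the one that Limaye, Srinivasan and Tavenas \cite{LST} developed for algebraic circuits, with parameters in the spirit of \cite{BDS}. Our contribution there is its transfer to approximation with arbitrary activation functions.

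Section \ref{sec:pre} fixes notation and states the known results that we use. Section \ref{sec:proofs} contains the proofs, with Theorem \ref{thm:high} treated last, in Section \ref{sec:high}.

\section{Preliminaries}\label{sec:pre}

\subsection{Deep Neural Networks}

A network of \emph{width $N$} and \emph{depth $L$} has at most $L$ hidden layers with at most $N$ neurons each. Neuron $j$ computes $\sigma_j(h_j)$, where $\sigma_j:\R\to\R$ and the pre-activation $h_j$ is an affine function of the input and of the neurons in earlier layers. The output is an affine function of the input and of all neurons.

\begin{definition}\label{def:adm}
A function $\R\to\R$ is \emph{$n$-admissible} if its graph is contained in the union of the graphs of countably many functions in $C^n(\R)$.
\end{definition}

\subsection{Sobolev Spaces}

We write $D^\alpha$ for weak derivatives and use
\[
\|g\|_{\W^{n,p}}^p=\sum_{|\alpha|\le n}\|D^\alpha g\|_{L^p}^p,\qquad |g|_{\W^{n,p}}^p=\sum_{|\alpha|=n}\|D^\alpha g\|_{L^p}^p,
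\]
with maxima for $p=\infty$. Both quantities are taken to be infinite if $g\notin\W^{n,p}$.

\begin{lemma}\label{lem:jet}
Let $\phi\in\W^{n,1}((0,1)^d)$ be a network with $n$-admissible activation functions. For almost every $x$ there is a network $\psi$ of the same width and depth, with polynomial activation functions, such that $D^\alpha\phi(x)=\partial^\alpha\psi(x)$ for all $|\alpha|\le n$.
\end{lemma}

\begin{proof}
Replace each activation function by a member of its countable family. This gives countably many $C^n$ networks $\phi_i$, and the sets $\{\phi=\phi_i\}$ cover the cube. The weak gradient of a function vanishes almost everywhere on its zero set \cite[Lemma 7.7]{GT}. By iteration, $D^\alpha\phi=\partial^\alpha\phi_i$ almost everywhere on $\{\phi=\phi_i\}$ for all $|\alpha|\le n$. At such a point $x$, replace each activation function of $\phi_i$ by its Taylor polynomial of degree $n$ at $h_j(x)$.
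\end{proof}

\subsection{Auxiliary Results from Differential Algebra}

A \emph{differential ring} is here a commutative $\R$-algebra with two commuting $\R$-linear derivations $\partial_1,\partial_2$. An ideal is \emph{differential} if it is stable under both. For an element $u$ of a differential field, $\R\{u\}$ and $\R\langle u\rangle$ denote the ring and the field generated by all $\partial^\alpha u$.

A \emph{differential polynomial} is a real polynomial in the derivatives of one unknown. Those that vanish at $u$ form a differential prime ideal $I(u)$. An element $\bar u$ of another differential field is a \emph{specialization} of $u$ if $I(u)\subseteq I(\bar u)$. Up to isomorphism, the specializations are the images $u_\pp$ of $u$ in $\Frac(\R\{u\}/\pp)$, where $\pp$ is a differential prime of $\R\{u\}$.

Let $\Omega_R$ be the module of K\"ahler differentials of $R$ over $\R$. The derivations act on it by
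\[
\partial_i(a\,\dd b)=(\partial_ia)\,\dd b+a\,\dd(\partial_ib).
\]
For a differential field $F$, let $\D=F[\partial_1,\partial_2]$ be the ring of linear differential operators, and let $\D_k$ be the set of those of order at most $k$. A \emph{module over $F$} will mean a left $\D$-module; $\Omega_F$ is an example. For a differential field extension $E/F$ we write $M_E=E\otimes_FM$.

We use the following known facts, all in characteristic zero.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} Derivations extend uniquely to algebraic extensions. Elements of $F$ are algebraically independent over $\R$ if and only if their differentials are linearly independent over $F$. The map $(\Omega_F)_E\to\Omega_E$ is injective, and it is bijective if $E/F$ is algebraic. See \cite{Joh,Klc}.

\item\label{F2} Radical differential ideals of differential polynomials satisfy the ascending chain condition (Ritt--Raudenbush). Minimal prime ideals of a differential ring are differential. See \cite{Klc}.

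\item\label{F3} The ring $\D$ is left Noetherian. If a finite-dimensional subspace $V$ generates a module $M$, then $\gr M=\bigoplus_k\D_kV/\D_{k-1}V$ is a finitely generated graded $F[\xi_1,\xi_2]$-module. The radical $J(M)$ of its annihilator does not depend on $V$, and $J(M)=J(M')\cap J(M/M')$ for every submodule $M'$. See \cite[Appendix D]{HTT}.

\item\label{F4} Let $E/F$ be an algebraic extension of differential fields, with a valuation on $E$ that is trivial on $\R$. If the maximal ideal of the valuation ring of $F$ is stable under $\partial_i$, then so are the valuation ring of $E$ and its maximal ideal. See \cite[Proposition 6.2.1 and Lemma 4.4.2]{ADH}.

\item\label{F5} A valuation ring $\OO\supseteq\R$ is a filtered union of smooth $\R$-algebras, by Zariski's local uniformization theorem \cite{Zar}. Hence $\Omega_\OO$ is torsion free and embeds in $\Omega_{\Frac\OO}$.
\end{enumerate}

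\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Separation by a Differential Equation}

Theorem \ref{thm:main} and its corollaries follow from the next statement.

\begin{theorem}\label{thm:pde}
For all $N,L\in\N^+$ there is $n$ with the following property. For every differentially transcendental $\sigma$ there is a differential polynomial $Q$ of order at most $n$ such that $Q(f_{L+1})\not\equiv0$, while $Q(\psi)\equiv0$ for every network $\psi$ on $\R^2$ of width $N$ and depth $L$ with $C^\infty$ activation functions.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:KA}]
View $Q$ as a polynomial in the vector of derivatives of order at most $n$, and let $Z$ be its zero set. Let $\delta(x)$ be the $\ell^\infty$ distance from $(\partial^\alpha f_{L+1}(x))_{|\alpha|\le n}$ to $Z$. The function $Q(f_{L+1})$ is analytic and nonzero, so $\delta>0$ almost everywhere. This proves Corollary \ref{cor:KA}.

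If $\phi\in\W^{n,p}$, Lemma \ref{lem:jet} shows that $(D^\alpha\phi(x))_{|\alpha|\le n}\in Z$ almost everywhere. Therefore $\|f_{L+1}-\phi\|_{\W^{n,p}}\ge\|\delta\|_{L^p}\ge\|\delta\|_{L^1}>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:generic}]
Let $g_\theta$ be the network with parameters $\theta$. Fix $N$, and let $Q$ act in the variables $x_1,x_2$. If $\sigma'(t_0)\ne0$, then
\[
\frac{\sigma(t_0+\tau y)-\sigma(t_0)}{\tau\sigma'(t_0)}\longrightarrow y\qquad(\tau\to0)
\]
locally uniformly with all derivatives. We use one neuron per layer in this way to carry $x_1$, and a second one to follow \eqref{eq:target}. This shows that $f_{L+1}$ is a limit, with all derivatives, of networks $g_\theta$.

Choose a point $x^0$ at which $Q(f_{L+1})\neq0$. The analytic function $\theta\mapsto Q(g_\theta)(x^0)$ is then not identically zero, so it is nonzero for almost every $\theta$. Freezing $x_3,\dots,x_d$ in a network only changes its biases, so $Q$ vanishes on all smooth networks on $\R^d$ of width $N$ and depth $L$. The preceding proof now applies to $g_\theta$. Finally, take the union of the exceptional null sets over $N$.
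\end{proof}

The idea behind Theorem \ref{thm:pde} is as follows. If an activation function satisfies no differential equation, the level curves of its pre-activation are characteristic curves of the equations that the output satisfies. The slopes of these curves are functions computed one layer earlier. We can take their characteristic slopes in turn, and the number of times this can be repeated counts the layers. We proceed in four steps.

\begin{enumerate}
\item We define characteristic slopes and the resulting \emph{height} of a function.
\item We show that a network of depth $L$ has height at most $L$.
\item We show that $f_{L+1}$ has height $L+1$.
\item We show that specialization cannot increase the height. This step handles unbounded weights and arbitrarily oscillating activation functions.
\end{enumerate}

\subsection{The Height of a Function}

A \emph{slope} over $F$ is an element $\lambda\in F\cup\{\infty\}$. Put $X_\lambda=\partial_1+\lambda\partial_2$ and $X_\infty=\partial_2$. Let $\xi^\lambda$ be the corresponding linear form, $\xi_1+\lambda\xi_2$ or $\xi_2$. The \emph{characteristic slopes} of a finitely generated module are
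\[
\Ch(M)=\{\lambda:\ J(M)\subseteq(\xi^\lambda)\}.
\]
The ideals $(\xi^\lambda)$ are prime, so \ref{F3} gives
\begin{equation}\label{eq:add}
\Ch(M)=\Ch(M')\cup\Ch(M/M').
\end{equation}
In particular, $\Ch$ of a finite sum of submodules is the union of their sets $\Ch$. A finite-dimensional module has no characteristic slopes.

An element $m$ of a module is \emph{$\lambda$-finite} if $m,X_\lambda m,X_\lambda^2m,\dots$ are linearly dependent over $F$. Equivalently, $m$ is annihilated by a monic polynomial in $X_\lambda$ with coefficients on the left. Equivalently again, $m$ lies in a finite-dimensional $X_\lambda$-stable subspace. The last form shows that the notion is unchanged if $X_\lambda$ is multiplied by a nonzero element of $F$.

For a set $\Lambda$ of slopes, a module is \emph{$\Lambda$-solvable} if it has a chain of submodules
\begin{equation}\label{eq:chain}
0=M_0\subseteq M_1\subseteq\dots\subseteq M_r=M
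\end{equation}
such that each $M_i/M_{i-1}$ consists of $\lambda_i$-finite elements for some $\lambda_i\in\Lambda$. This property passes to submodules, quotients and extensions of scalars. We say \emph{solvable} if it holds for some $\Lambda$.

\begin{lemma}\label{lem:mod}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The $\lambda$-finite elements of a module form a submodule. If $M$ is infinite-dimensional and generated by finitely many of them, then $\Ch(M)=\{\lambda\}$.
\item If $M$ is finitely generated and $\Lambda$-solvable, then $\Ch(M)$ is a finite subset of $\Lambda$, and $M$ is $(\Ch(M)\cup\{\infty\})$-solvable.
\item Let $F$ be algebraically closed and $M$ finitely generated over $F$. If $M_E$ is solvable for some extension $E$, then $M$ is solvable and $\Ch(M)=\Ch(M_E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $X_\lambda\D_k\subseteq\D_kX_\lambda+\D_k$. So if $V$ is finite-dimensional and $X_\lambda$-stable, the same is true of $\D_kV$. This proves the first claim. If such a $V$ generates $M$, then $\xi^\lambda$ annihilates $\gr M$. The ring $F[\xi_1,\xi_2]/(\xi^\lambda)$ is a polynomial ring in one variable, and a finitely generated infinite-dimensional module over it is faithful. Hence $J(M)=(\xi^\lambda)$.

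(ii) By (i) and \eqref{eq:add}, $\Ch(M)$ consists of the $\lambda_i$ for which $M_i/M_{i-1}$ is infinite-dimensional. For the other quotients we may replace $\lambda_i$ by $\infty$.

(iii) The annihilator of $\gr M_E$ is obtained from that of $\gr M$ by extending scalars. It is nonzero because $\Ch(M_E)$ is finite. A nonzero binary form over $F$ splits into linear factors over $F$, so $\Ch(M_E)=\Ch(M)$.

Suppose that $M\neq0$. By (ii), $M_E$ contains a nonzero finite-dimensional subspace $V$ that is $X_\lambda$-stable for some $\lambda\in F\cup\{\infty\}$. Choose a subspace $V_0\subseteq M$ of least finite dimension such that $V\subseteq E\otimes V_0$. The operator $X_\lambda$ induces an $F$-linear map $V_0\to M/V_0$, and its $E$-linear extension vanishes on $V$. Thus $V$ lies in the extension of its kernel. By minimality the kernel is $V_0$, which means that $V_0$ is $X_\lambda$-stable.

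So the submodule of $\lambda$-finite elements of $M$ is nonzero. We divide by it and repeat. The process stops because $M$ is Noetherian.
\end{proof}

For an element $u$ of a differential field, let $F_u$ be the algebraic closure of $\R\langle u\rangle$. The module $M_u=\Omega_{F_u}$ is generated by $\dd u$. Write $\Ch(u)=\Ch(M_u)$.

\begin{definition}
We say that $\hgt(u)\le0$ if $M_u$ is finite-dimensional, that is, if $\R\langle u\rangle$ has finite transcendence degree. We set $\hgt(\infty)=0$. Recursively, $\hgt(u)\le\ell+1$ if $M_u$ is solvable and $\hgt(\lambda)\le\ell$ for every $\lambda\in\Ch(u)$. The \emph{height} $\hgt(u)$ is the least such bound, and is infinite if there is none.
\end{definition}

Each bound implies the next one, and the height depends only on $I(u)$. It can be estimated in any field that contains $u$.

\begin{lemma}\label{lem:crit}
Let $u\in E$. Suppose that the submodule $\D\,\dd u$ of $\Omega_E$ is $\Lambda$-solvable, where all slopes in $\Lambda$ have height at most $\ell$. Then $\hgt(u)\le\ell+1$. If $E$ is algebraically closed, then also $\Ch(u)=\Ch(\D\,\dd u)$.
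\end{lemma}

\begin{proof}
By \ref{F1} we may assume that $E$ is algebraically closed. Then $F_u\subseteq E$ and $\D\,\dd u=(M_u)_E$. Apply parts (ii) and (iii) of Lemma \ref{lem:mod}.
\end{proof}

We now describe networks in this language. Let $G$ be a differential subfield of an algebraically closed differential field $E$. A \emph{neuron over $G$} is a sequence $b_0,b_1,\ldots\in E$, together with $h\in G$, such that
\[
\partial_2h\ne0,\qquad\partial_ib_k=b_{k+1}\,\partial_ih\quad(i=1,2,\ k\ge0).
\]
The model is $b_k=\sigma^{(k)}(h)$. The \emph{slope} of the neuron is $\lambda=-\partial_1h/\partial_2h\in G$.

Put $\theta_k=\dd b_k-b_{k+1}\dd h\in\Omega_E$. Then
\[
\partial_i\theta_k=\dd(b_{k+1}\partial_ih)-b_{k+2}(\partial_ih)\,\dd h-b_{k+1}\dd(\partial_ih)=(\partial_ih)\,\theta_{k+1}.
\]
Hence the span $\Theta$ of the $\theta_k$ is the submodule generated by $\theta_0$, and $X_\lambda\theta_0=0$.

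A \emph{tower} is a chain of differential subfields $G_0\subseteq G_1\subseteq\cdots$ of $E$ in which $G_0$ has finite transcendence degree and each $G_{\ell+1}$ is generated over $G_\ell$ by finitely many neurons over $G_\ell$. Write $\Omega(G)$ for the $E$-span of $\dd G$ in $\Omega_E$.

\begin{lemma}\label{lem:upper}
In a tower, every element of $G_\ell$ has height at most $\ell$. The module $\Omega(G_\ell)$ is finitely generated and solvable, and its characteristic slopes are among the slopes of the neurons that generate $G_\ell$ over $G_0$.
\end{lemma}

\begin{proof}
The module $\Omega(G_\ell)$ is the sum of the finite-dimensional module $\Omega(G_0)$ and the modules $\Theta$ of these neurons. By Lemma \ref{lem:mod}(i), it is $\Lambda$-solvable, where $\Lambda$ consists of $\infty$ and their slopes. The claim about characteristic slopes follows from \eqref{eq:add}.

Elements of $G_0$ have height zero. For $\ell\ge1$ we have $\Lambda\subseteq G_{\ell-1}\cup\{\infty\}$, so the bound on the height follows by induction from Lemma \ref{lem:crit}.
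\end{proof}

\begin{lemma}\label{lem:lower}
If $\sigma$ is differentially transcendental, then $\hgt(f_\ell)=\ell$ for all $\ell\ge1$.
\end{lemma}

\begin{proof}
Let $E$ be an algebraic closure of the fraction field of the real analytic functions on $\R^2$. Put $g_\ell=x_1+f_\ell$. Then $\partial_2g_0=1$, and
\[
\partial_1g_{\ell+1}=1+\sigma'(g_\ell)\,\partial_1g_\ell,\qquad\partial_2g_{\ell+1}=\sigma'(g_\ell)\,\partial_2g_\ell.
\]
If $g_\ell$ is nonconstant, its range contains an interval, so the functions $\sigma^{(k)}(g_\ell)$, $k\ge0$, are algebraically independent over $\R$. In particular they are nonzero, and by induction $\partial_2g_\ell\neq0$ for all $\ell$.

Thus $G_0=\R(x_1,x_2)$ and $G_{\ell+1}=G_\ell(\sigma^{(k)}(g_\ell):k\ge0)$ form a tower. Its slopes $\lambda_\ell=-\partial_1g_\ell/\partial_2g_\ell\in G_\ell$ satisfy
\begin{equation}\label{eq:slope}
\lambda_0=-1,\qquad\lambda_{\ell+1}=\lambda_\ell-\frac1{\sigma'(g_\ell)\,\partial_2g_\ell}.
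\end{equation}

Assume that $\hgt(\lambda_\ell)=\ell$, which holds for $\ell=0$. By Lemma \ref{lem:upper}, the slopes $\lambda_i$ with $i<\ell$ have smaller height. So $\lambda_\ell$ differs from all of them, and
\[
\lambda_\ell\notin\Ch(\Omega(G_\ell)).
\]
The differentials of the $\sigma^{(k)}(g_\ell)$ are linearly independent by \ref{F1}. The module $\Theta$ of this neuron is therefore infinite-dimensional, and Lemma \ref{lem:mod}(i) gives
\[
\lambda_\ell\in\Ch(\Omega(G_{\ell+1})).
\]

Let $z$ be either $f_{\ell+1}$ or $\lambda_{\ell+1}$. The differential field generated by $G_\ell$ and $z$ contains $\sigma^{(k)}(g_\ell)$ for every $k\ge1$; in the second case this follows from \eqref{eq:slope}. Hence $\Omega(G_\ell)+\D\,\dd z$ has codimension at most one in $\Omega(G_{\ell+1})$. By \eqref{eq:add} and Lemma \ref{lem:crit}, $\lambda_\ell\in\Ch(\D\,\dd z)=\Ch(z)$. Thus $\hgt(z)\ge\ell+1$, and Lemma \ref{lem:upper} gives equality. This completes the induction.
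\end{proof}

\subsection{The Height Under Specialization}

A differential specialization need not extend to a differential place of the fraction field \cite{Blu}. This is the algebraic counterpart of neurons that oscillate faster and faster along a convergent sequence of networks. We will instead reach a given specialization in finitely many smaller steps, which the next lemma provides.

A \emph{semivaluation} on a ring $R$ is a map $v:R\to[0,\infty]$ with $v(0)=\infty$, $v(1)=0$, $v(ab)=v(a)+v(b)$ and $v(a+b)\ge\min\{v(a),v(b)\}$.

\begin{lemma}\label{lem:val}
Let $R$ be a differential domain, $\pp$ a differential prime, and $0\ne s\in\pp$. There is a semivaluation $v$ on $R$ such that
\[
1\le v(s)\le2,\qquad v=0\text{ on }R\setminus\pp,\qquad v(\partial_ia)\ge v(a)\quad(a\in R,\ i=1,2).
\]
\end{lemma}

\begin{proof}
Take a Krull valuation $w$ of $\Frac R$ whose valuation ring dominates $R_\pp$. For $r\in\N^+$, let $\gamma_r=\min_{|\alpha|\le r}w(\partial^\alpha s)$. This is a positive element of the value group, because all $\partial^\alpha s$ lie in $\pp$ and $s\neq0$. The formula
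\[
w_r(a)=\inf\{j/k:\ j,k\in\N^+,\ k\,w(a)\le j\gamma_r\},\qquad\inf\emptyset=\infty,
\]
defines a semivaluation on $R$. It vanishes outside $\pp$, and $\min_{|\alpha|\le r}w_r(\partial^\alpha s)=1$. Set
\[
v_r(a)=\min_{\alpha\in\N^2}\Big(w_r(\partial^\alpha a)+\frac{|\alpha|}r\Big).
\]
Since $w_r\ge0$, a finite minimum is attained, and at only finitely many $\alpha$.

We claim that $v_r$ is a semivaluation. The inequality for sums is clear, and Leibniz's rule gives $v_r(ab)\ge v_r(a)+v_r(b)$. Suppose that the right side is finite, and let $\alpha$ and $\beta$ be the lexicographically least minimizers for $a$ and $b$. Any other pair with $\alpha'+\beta'=\alpha+\beta$ has $\alpha'<\alpha$ or $\beta'<\beta$. Binomial coefficients have value zero. So in the Leibniz expansion of $\partial^{\alpha+\beta}(ab)$, the term containing $\partial^\alpha a\,\partial^\beta b$ has strictly smallest $w_r$-value. This proves equality.

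From the definition,
\[
1\le v_r(s)\le2,\qquad v_r=0\text{ on }R\setminus\pp,\qquad v_r(\partial_ia)+\tfrac1r\ge v_r(a).
\]
Any cluster point of the sequence $(v_r)$ in the compact space $[0,\infty]^R$ has the required properties.
\end{proof}

\begin{proposition}\label{prop:spec}
If $\bar u$ is a specialization of $u$, then $\hgt(\bar u)\le\hgt(u)$.
\end{proposition}

\begin{proof}
Specialization does not increase the transcendence degree, so the claim holds for elements of height zero. Assume that it holds for elements of height at most $\ell$, and let $\hgt(u)\le\ell+1$. Write $R=\R\{u\}$ and $\bar u=u_\pp$.

By \ref{F2}, there is a maximal differential prime $\qq\subseteq\pp$ with $\hgt(u_\qq)\le\ell+1$. After replacing $u$ by $u_\qq$, we may assume that
\begin{equation}\label{eq:max}
\hgt(u_\qq)>\ell+1\quad\text{for every nonzero differential prime }\qq\subseteq\pp.
\end{equation}
We must show that $\pp=0$. Suppose that $\pp\neq0$.

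By Lemma \ref{lem:mod}(ii), $M_u$ has a chain \eqref{eq:chain} whose slopes $\lambda_1,\dots,\lambda_r$ lie in $F_u\cup\{\infty\}$ and have height at most $\ell$.

\medskip\noindent
\emph{Step 1: there is $0\ne s\in R$ such that $\hgt(u_\qq)\le\ell+1$ for every differential prime $\qq$ with $s\notin\qq$.}

Descending along the chain, we find monic polynomials $P_i$ in $X_{\lambda_i}$, with coefficients in $F_u$, such that
\begin{equation}\label{eq:cert}
P_1P_2\cdots P_r\,\dd u=0.
\end{equation}
These coefficients and the finite $\lambda_i$ lie in a finite extension $F'$ of $\Frac R$, and \eqref{eq:cert} holds in $\Omega_{F'}$ by \ref{F1}. Take a basis $e_1=1,e_2,\dots,e_t$ of $F'$ over $\Frac R$. For a suitable common denominator $s$, the set $B=\bigoplus_jR[1/s]\,e_j$ is a differential ring that contains the coefficients and the finite $\lambda_i$. The module $\Omega_{F'}$ is the localization of $\Omega_B$ at $R\setminus\{0\}$. So after multiplying $s$ by another nonzero element, \eqref{eq:cert} holds in $\Omega_B$.

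Let $s\notin\qq$. Then $\Frac(R/\qq)\otimes_{R[1/s]}B$ is a nonzero finite-dimensional differential algebra over $\Frac(R/\qq)$. By \ref{F2}, its quotient by a minimal prime is a differential field $E$. The resulting differential homomorphism $B\to E$ sends $u$ to $u_\qq$. It sends each finite $\lambda_i$ to a specialization $\bar\lambda_i$, which has height at most $\ell$ by the induction hypothesis. For $\lambda_i=\infty$ put $\bar\lambda_i=\infty$.

Relation \eqref{eq:cert} becomes $\bar P_1\cdots\bar P_r\,\dd u_\qq=0$ in $\Omega_E$, with $\bar P_i$ monic in $X_{\bar\lambda_i}$. The submodules generated by $\bar P_{i+1}\cdots\bar P_r\,\dd u_\qq$, for $0\le i\le r$, form a chain whose $i$th quotient is generated by a $\bar\lambda_i$-finite element. Lemmas \ref{lem:mod}(i) and \ref{lem:crit} now prove Step 1.

\medskip\noindent
\emph{Step 2: construction of a differential valuation ring.}

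By Step 1 and \eqref{eq:max}, $s$ belongs to every nonzero differential prime contained in $\pp$. In particular $s\in\pp$. Take $v$ from Lemma \ref{lem:val}. The set $\{v=\infty\}$ is a differential prime that is contained in $\pp$ and omits $s$, so it is zero. Hence $v$ extends to a valuation of $\Frac R$ that is trivial on $\R$. By the quotient rule it still satisfies $v(\partial_ia)\ge v(a)$.

Extend $v$ to $F_u$, with valuation ring $\OO$ and residue field $E$. By \ref{F4}, $\OO$ and $E$ are differential rings, and $\OO\to E$ is a differential homomorphism. Its kernel on $R$ is a differential prime $\qq$ with $s\in\qq\subseteq\pp$. The residue of $u$ is $u_\qq$.

\medskip\noindent
\emph{Step 3: reduction of the chain.}

By \ref{F5}, $\Omega_\OO\subseteq M_u$. Let $\rho:\Omega_\OO\to\Omega_E$ be the natural surjection, which commutes with the derivations. The submodules
\[
\bar M_i=\rho(\Omega_\OO\cap M_i)
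\]
form a chain from $0$ to $\Omega_E$.

If $\lambda_i\in\OO$, let $\bar\lambda_i$ be its residue and put $X=X_{\lambda_i}$. Otherwise let $\bar\lambda_i=\infty$ and put $X=\lambda_i^{-1}\partial_1+\partial_2$, where $\infty^{-1}=0$. In both cases $X$ is a nonzero multiple of $X_{\lambda_i}$, has coefficients in $\OO$, and reduces to $X_{\bar\lambda_i}$. Also, $\hgt(\bar\lambda_i)\le\ell$ by the induction hypothesis.

Let $m\in\Omega_\OO\cap M_i$. There is a nontrivial relation $\sum_jc_jX^jm\in M_{i-1}$ with $c_j\in F_u$. Divide it by a coefficient of least valuation. Then all $c_j$ lie in $\OO$, one of them equals $1$, and the sum lies in $\Omega_\OO\cap M_{i-1}$. Applying $\rho$ gives a nontrivial relation among the $X_{\bar\lambda_i}^j\rho(m)$ modulo $\bar M_{i-1}$.

Thus $\Omega_E$ is $\{\bar\lambda_1,\dots,\bar\lambda_r\}$-solvable, and Lemma \ref{lem:crit} gives $\hgt(u_\qq)\le\ell+1$. Since $\qq\ne0$, this contradicts \eqref{eq:max}.
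\end{proof}

\subsection{Proof of Theorem \ref{thm:pde}}

\begin{proof}
Consider the architecture with $L$ layers of $N$ neurons and all skip connections. Let $A$ be the polynomial ring over $\R$ in $x_1,x_2$, one indeterminate for each weight and bias, and indeterminates $b_{j,k}$, $k\ge0$, for each neuron $j$. Define the pre-activations $h_j\in A$ and the output $\Phi\in A$ by the affine formulas of the network, with $b_{j,0}$ standing for the value of neuron $j$.

Let $\partial_1,\partial_2$ act as usual on $x_1,x_2$ and annihilate the weights and biases. Layer by layer, set $\partial_ib_{j,k}=b_{j,k+1}\partial_ih_j$. The derivations commute by induction, because
\[
[\partial_1,\partial_2]b_{j,k}=b_{j,k+1}[\partial_1,\partial_2]h_j.
\]
Also $\partial_2h_j\ne0$, because $h_j$ has its own indeterminate as the coefficient of $x_2$.

The layers therefore define a tower in an algebraic closure of $\Frac A$, with $G_0$ generated by the inputs, weights and biases. By Lemma \ref{lem:upper}, $\hgt(\Phi)\le L$. By Lemma \ref{lem:lower} and Proposition \ref{prop:spec},
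\[
I(\Phi)\not\subseteq I(f_{L+1}).
\]

By \ref{F2}, $I(\Phi)$ is the smallest radical differential ideal containing some finite set. Let $n$ be the largest order that occurs in this set; it depends only on $N$ and $L$. Since $I(f_{L+1})$ is a radical differential ideal, some member $Q$ of the set has $Q(f_{L+1})\neq0$.

Finally, let $\psi$ be a network of width $N$ and depth $L$ with $C^\infty$ activation functions $\sigma_j$, padded with zero weights if necessary. Substituting its weights and biases, and $\sigma_j^{(k)}(h_j)$ for $b_{j,k}$, defines a differential homomorphism $A\to C^\infty(\R^2)$ that sends $\Phi$ to $\psi$. Hence $Q(\psi)\equiv0$.
\end{proof}

The same proof applies if the pre-activations and the output are polynomials of bounded degree in the input and the earlier neurons. The order $n$ then also depends on that degree. So Theorem \ref{thm:main} holds even when multiplications are not counted in the depth.

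\subsection{Separation in High Dimension}\label{sec:high}

We now prove Theorem \ref{thm:high}. Put $J=17K$ and $n_0=n_1=1$. For $1\le\ell\le L+1$ let
\[
k_\ell=Jn_{\ell-1},\qquad n_{\ell+1}=k_\ell n_\ell+n_{\ell-1}.
\]
Set $n=n_{L+2}$. Since $2Jn_{\ell+1}\le(2Jn_\ell)^2$, we have $n\le(34K)^{2^{L+1}}$. Working downwards, define
\[
\delta_{L+2}=0,\qquad\delta_{L+1}=1,\qquad\delta_{\ell-1}=k_\ell\delta_\ell+\delta_{\ell+1}.
\]
Put $\Delta=\delta_0+\delta_1$ and $\varepsilon_\ell=\delta_\ell/n_\ell$. The recursions show that $n_{\ell+1}\delta_\ell+n_\ell\delta_{\ell+1}=\Delta$ for $0\le\ell\le L+1$, so that $\Delta/2\le n_{\ell+1}\delta_\ell\le\Delta$. For $1\le\ell\le L$ we therefore have
\begin{equation}\label{eq:eps}
\varepsilon_\ell\,n_{\ell+2}\ge Jn_{\ell+1}\delta_\ell\ge J\Delta/2,\qquad\varepsilon_{\ell+1}\le\varepsilon_\ell/2.
\end{equation}

Let $m$ be a large integer and $[m]=\{1,\dots,m\}$. We define arrays of polynomials $H_\ell[a]$, indexed by $a\in[m]^{\delta_\ell}$. The arrays $H_0$ and $H_1$ consist of distinct variables and are called \emph{blocks} of type $0$ and type $1$. For $1\le\ell\le L+1$, put
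\begin{equation}\label{eq:H}
H_{\ell+1}[c]=\sum_{a_1,\dots,a_{k_\ell}\in[m]^{\delta_\ell}}H_{\ell-1}[a_1,\dots,a_{k_\ell},c]\;\prod_{t=1}^{k_\ell}H^{(t)}_\ell[a_t].
\end{equation}
Here the copy of $H_{\ell-1}$ and the $k_\ell$ copies of $H_\ell$ use disjoint blocks. The target is the single polynomial $f=H_{L+2}$. It uses $n$ blocks, so its number $d$ of variables satisfies $m^{\delta_0}\le d\le nm^{\delta_0}$.

For a set $B$ of $i$ blocks of type $0$ and $j$ blocks of type $1$, let $w(B)=i\delta_0-j\delta_1$. The next lemma says that small sets of blocks are unbalanced.

\begin{lemma}\label{lem:arith}
If $1\le\ell\le L+1$ and $|B|\le n_{\ell+1}/2$, then $|w(B)|\ge\varepsilon_\ell|B|$.
\end{lemma}

\begin{proof}
Suppose that $H_\ell$ uses $i_\ell$ blocks of type $0$ and $j_\ell$ blocks of type $1$. By induction, $i_\ell+j_\ell=n_\ell$ and $i_\ell\delta_0-j_\ell\delta_1=(-1)^\ell\delta_\ell$. Hence
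\[
n_\ell w(B)-(-1)^\ell\delta_\ell|B|=\Delta\,(ij_\ell-ji_\ell)\in\Delta\mathbb Z.
\]
Since $\delta_\ell|B|\le\Delta/2$, it follows that $n_\ell|w(B)|\ge\delta_\ell|B|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
(i) For $r\le n$, choose $t_0$ in the given interval with $\sigma^{(r)}(t_0)\ne0$. As $\tau\to0$,
\[
\frac1{(2\tau)^r\sigma^{(r)}(t_0)}\sum_{e\in\{\pm1\}^r}e_1\cdots e_r\;\sigma\Big(t_0+\tau\sum_ie_iy_i\Big)\longrightarrow y_1\cdots y_r
\]
locally uniformly with all derivatives. Indeed, the left side is $y_1\cdots y_r$ times the average of $\sigma^{(r)}(t_0+\tau\sum_i\theta_iy_i)/\sigma^{(r)}(t_0)$ over $\theta\in[-1,1]^r$.

Use this approximation in layer $\ell$ for the products in \eqref{eq:H}. In building $f$, formula \eqref{eq:H} is used fewer than $n$ times. Each use involves $m^{\delta_{\ell-1}}\le d$ products of at most $n$ factors. This gives the stated width and depth.

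(ii) Fix a point $x$. For a smooth function $g$ and a nonempty set $B$ of blocks, let $T_B(g)$ be the matrix of mixed derivatives of $g$ at $x$ that involve one variable from each block in $B$. Its rows are indexed by the choices in the blocks of type $0$, and its columns by the choices in the blocks of type $1$. Following \cite{LST}, put
\[
\rho_B(g)=\frac{\rank T_B(g)}{\sqrt{\#\text{rows}\cdot\#\text{columns}}}.
\]
This quantity is subadditive in $g$, and $\rho_B(g)\le m^{-|w(B)|/2}$. The chain rule gives
\begin{equation}\label{eq:faa}
T_B(\sigma(h))=\sum_{\pi}\sigma^{(|\pi|)}(h(x))\bigotimes_{B'\in\pi}T_{B'}(h),
\end{equation}
where $\pi$ runs over the at most $n^n$ partitions of $B$. The normalized rank is multiplicative under these tensor products.

Let $\psi$ be a smooth network of depth $L$ and width $N\le d^K$. Take $m$ so large that $Ld^Kn^n\le m^{J\Delta/16}$ and $d\le m^{2\Delta}$. This is possible because $J>16K$. We claim that, for $0\le\ell\le L$, every affine combination $g$ of the input and the neurons in the first $\ell$ layers satisfies
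\begin{equation}\label{eq:claim}
\rho_B(g)\le m^{-\varepsilon_{\ell+1}|B|/2}\quad\text{for all }B.
\end{equation}

For $\ell=0$, only sets with $|B|=1$ contribute, and for them $|w(B)|\ge\delta_1=\varepsilon_1$. Let $\ell\ge1$. If $|B|\le n_{\ell+2}/2$, then \eqref{eq:claim} follows from Lemma \ref{lem:arith}. Otherwise $|B|\ge2$, so the part of $g$ that is affine in the input does not contribute. By \eqref{eq:faa}, the induction hypothesis and \eqref{eq:eps},
\begin{equation}\label{eq:large}
\rho_B(g)\le LNn^n\,m^{-\varepsilon_\ell|B|/2}\le m^{J\Delta/16-\varepsilon_\ell|B|/2}\le m^{-\varepsilon_\ell|B|/4}.
\end{equation}
This implies \eqref{eq:claim}, because $\varepsilon_{\ell+1}\le\varepsilon_\ell/2$.

Now let $B$ consist of all $n$ blocks. By \eqref{eq:large} with $\ell=L$, and by \eqref{eq:eps},
\[
\rho_B(\psi)\le m^{-J\Delta/8}\le1/d.
\]
On the other hand, $T_B(f)$ is a permutation matrix. To see this, expand \eqref{eq:H} fully. By induction, each coordinate of the free index of $H_\ell$ occurs exactly once, in a block of type $\ell\bmod2$. So each summation index in $[m]$ occurs once in a block of type $0$ and once in a block of type $1$, and $f$ has no free index.

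Let this matrix be of size $R\times R$. Then $|f|_{\W^{n,2}}^2=R$. The matrix $T_B(f)-T_B(\psi)$ acts isometrically on the kernel of $T_B(\psi)$, which has dimension at least $(1-1/d)R$. Therefore
\[
\sum_{|\alpha|=n}|\partial^\alpha(f-\psi)(x)|^2\ge\|T_B(f)-T_B(\psi)\|_{\mathrm F}^2\ge(1-1/d)R.
\]
If $\phi\in\W^{n,2}$, Lemma \ref{lem:jet} gives the same bound for $\phi$ at almost every $x$. Integration over the cube completes the proof.
\end{proof}

\section{Conclusions}

The freedom to choose activation functions collapses the depth hierarchy to two layers in the uniform norm. We have shown that in the scale of Sobolev norms every layer matters, with no restriction on the weights. In two variables, no bounded width compensates for the loss of one layer in all Sobolev norms. In high dimension, the loss of one layer costs an arbitrarily large power of the dimension once the order is large enough.

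Two questions remain open. The first is to bound $n(N,L)$ explicitly. The second is whether Theorem \ref{thm:main} extends to targets built from activation functions such as $\tanh$, which satisfy algebraic differential equations. Such targets have height zero, so a finer invariant would be needed.

\end{document}
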